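# Secure Multicast to Many Receivers: Polylogarithmic Capacity Bounds and the Limits of Artificial-Noise-Aided Beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract**—A transmitter with $N_t$ antennas sends one message to $K$ receivers and hides it from $M$ non-colluding eavesdroppers. All users have one antenna, and all channels are constant and known. We bound how much power and rate a large user population can cost. For noiseless eavesdroppers, none of them parallel to a receiver, one semidefinite program determines the minimum energy per secret bit within a factor $O(\log^6(2\min\{K,M\})\log 2\chi)$, where $\chi$ is a condition number of the channel. For typical Rayleigh channels with $N_t\le K=M\le e^{N_t/8}$ and eavesdroppers no noisier than the receivers, the secrecy capacity is within a factor $O(\log^6K)$ of $\log(1+P)$ at every power $P$. On the same channels, optimized beamforming with Gaussian artificial noise achieves only $O(N_tK^{-1/2}\log(1+2N_tP))$, even with arbitrary rank and time sharing. Our scheme uses artificial noise to assign each user a short binary label, and then applies amortized conditional disclosure of secrets to the labels. A second construction, using Gaussian noise correlated over space and time, handles high power and bounded collusion.

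**Index Terms**—Artificial noise, compound wiretap channel, conditional disclosure of secrets, multicast, secrecy capacity.

## I. INTRODUCTION

Artificial noise (AN) lets a multi-antenna transmitter jam eavesdroppers while sparing the intended receiver [1]. Liao, Chang, Ma, and Chi [2] proposed to optimize the beamformer and the AN covariance jointly under quality-of-service (QoS) constraints. Their motivating example is a commercial downlink in which the base station knows every channel, but only some users have paid for the service. For one intended receiver with known channel, they showed that semidefinite relaxation (SDR) solves the design problem exactly. For multicast, they gave a randomized method with no performance guarantee.

A subscription service, however, has far more users than antennas. No spatial direction then avoids all subscribers, and none avoids all non-subscribers. This paper asks how much secrecy remains possible in that regime, and whether optimized AN-aided beamforming obtains it.

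The model is a compound wiretap channel [3]. Its capacity is known for one receiver and one eavesdropper [4], and the Gaussian AN rate for one receiver and many eavesdroppers can be optimized efficiently [5]. Certain parallel channels are solved when either side has a single member [6], [7]. With many users on both sides, time sharing yields $(N_t-1)/\min\{K,M\}$ secure degrees of freedom (DoF). For almost every real channel, interference alignment raises this to $1-1/N_t$ [8], [9], while Khisti's converse [8] shows that the bound from the worst receiver–eavesdropper pair is not tight. Those results fix the users and let the power tend to infinity. We know of no earlier guarantee at a fixed power that avoids a polynomial loss in the number of users.

We show that polylogarithmic loss is achievable.

1. Theorem 1 bounds the capacity of every channel in terms of one semidefinite program (SDP). For noiseless eavesdroppers, none parallel to a receiver, the bounds differ by a factor polylogarithmic in $\min\{K,M\}$, the signal-to-noise ratio (SNR), and a channel condition number.
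2. Theorem 2 treats Rayleigh channels with $K=M$. At a fixed power, $N_t$ antennas can serve exponentially many subscribers at a rate inverse polynomial in $N_t$. The rate of AN-aided beamforming is then exponentially small, even if its nonconvex design problem is solved exactly.

The main new step is a use of AN that gives each user one of two messages and hides the other, according to a hash of its channel direction. The hash resembles locality-sensitive hashing [10]. After logarithmically many such steps, the problem becomes one of conditional disclosure of secrets [11]. For long secrets, Applebaum and Arkis [12] showed that this task has constant overhead per party for every predicate. We use their idea of amortizing over all predicates, in a chain form modeled on Potechin's branching programs [13].

These results are scaling laws. The constants are large, the block lengths are very long, and we do not prove that the logarithmic factors are necessary.

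Section II sets up the problem. Section III gives the capacity bounds, and Section IV compares them with beamforming. Section V treats high power and collusion, and Section VI concludes. The longer proofs are in the Appendix.

Logarithms are natural unless a base is shown, and rates are in nats. We write $(\cdot)^H$ for conjugate transpose, $\succeq$ for the semidefinite order, $\mathcal{CN}$ for the circular complex Gaussian law, and $\|x\|_{\mathbb Z}$ for the distance from $x$ to the nearest integer.

## II. PROBLEM FORMULATION

### A. Signal Model

The transmitter (Alice) sends $\mathbf x(t)\in\mathbb C^{N_t}$. The receivers (Bobs) and eavesdroppers (Eves) observe

$$y_{b,k}(t)=\mathbf h_k^H\mathbf x(t)+n_k(t),\qquad y_{e,m}(t)=\mathbf g_m^H\mathbf x(t)+v_m(t),$$

for $k=1,\dots,K$ and $m=1,\dots,M$. The noises are independent, with $n_k(t)\sim\mathcal{CN}(0,1)$ and $v_m(t)\sim\mathcal{CN}(0,\sigma_m^2)$. We allow $\sigma_m=0$, the case of a *noiseless* Eve. All terminals know all channels. Eves do not collude, except in Section V-B.

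A length-$n$ code maps a uniform message $\mu$, using private randomness, to inputs of average power at most $P$. Every Bob's error probability must vanish, and $I(\mu;y_{e,m}^n)=o(n)$ must hold for every Eve. The secrecy capacity $C(P)$ is the supremum of the achievable rates.

We use the standard compound wiretap coding theorem [3]; see also [8, Prop. 4]. Its random coding proof applies to continuous alphabets [14].

**Lemma 1:** *Consider a memoryless channel with input $U$, a nonnegative input cost of finite mean, and finitely many outputs. Suppose that $I(U;Y)\ge I_b$ for every legitimate output $Y$ and $I(U;Z)\le I_e$ for every eavesdropped output $Z$. If $0<R<I_b-I_e$, then uniform messages with at most $e^{nR}$ values can be sent with vanishing error and $o(n)$ leakage. The average cost exceeds that of $U$ by an arbitrarily small amount.*

### B. The QoS Measure

For a signal covariance $\mathbf W\succeq\mathbf 0$ and an AN covariance $\boldsymbol\Sigma\succeq\mathbf 0$, the signal-to-interference-and-noise ratios are

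$$\mathrm{SINR}_{b,k}=\frac{\mathbf h_k^H\mathbf W\mathbf h_k}{\mathbf h_k^H\boldsymbol\Sigma\mathbf h_k+1},\qquad \mathrm{SINR}_{e,m}=\frac{\mathbf g_m^H\mathbf W\mathbf g_m}{\mathbf g_m^H\boldsymbol\Sigma\mathbf g_m+\sigma_m^2},$$

with $0/0=0$. For a total covariance $\mathbf Q\succeq\mathbf 0$, let $\rho_k=\mathbf h_k^H\mathbf Q\mathbf h_k$ and

$$D_{k,m}(\mathbf Q)=\min_{c\in\mathbb C}\left\{(\mathbf h_k-c\mathbf g_m)^H\mathbf Q(\mathbf h_k-c\mathbf g_m)+|c|^2\sigma_m^2\right\},\qquad D(\mathbf Q)=\min_{k,m}D_{k,m}(\mathbf Q).\tag{1}$$

Thus $D_{k,m}$ is Eve $m$'s least mean-square error in linearly estimating Bob $k$'s noiseless signal. It also has a QoS meaning. If Alice serves Bob $k$ alone, with $\mathbf W=\mathbf Q\mathbf h_k\mathbf h_k^H\mathbf Q/\rho_k$ and $\boldsymbol\Sigma=\mathbf Q-\mathbf W$, then $D_{k,m}=\mathrm{SINR}_{b,k}/(1+\mathrm{SINR}_{e,m})$.

### C. The Two Design Formulations

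**Formulation 1 (AN-aided multicast):** Let

$$R_{\rm AN}(P)=\sup\left\{\min_k\sum_i\lambda_i\log\left(1+\mathrm{SINR}^{(i)}_{b,k}\right)-\max_m\sum_i\lambda_i\log\left(1+\mathrm{SINR}^{(i)}_{e,m}\right)\right\}.$$

The supremum is over finitely many designs $(\mathbf W_i,\boldsymbol\Sigma_i)$ and time fractions $\lambda_i>0$ summing to one, with $\sum_i\lambda_i\mathrm{Tr}(\mathbf W_i+\boldsymbol\Sigma_i)\le P$. There is no rank constraint, so this covers the one-group designs of [2] and their SDRs.

**Formulation 2 (pairwise relaxation):** Let $D^\star(P)=\max\{D(\mathbf Q):\mathbf Q\succeq\mathbf 0,\ \mathrm{Tr}\,\mathbf Q\le P\}$. This is the SDP

$$\max_{\mathbf Q\succeq\mathbf 0,\ D}\ D\quad\text{s.t.}\quad \mathrm{Tr}\,\mathbf Q\le P,\quad \begin{bmatrix}\mathbf h_k^H\mathbf Q\mathbf h_k-D&\mathbf h_k^H\mathbf Q\mathbf g_m\\ \mathbf g_m^H\mathbf Q\mathbf h_k&\mathbf g_m^H\mathbf Q\mathbf g_m+\sigma_m^2\end{bmatrix}\succeq\mathbf 0\quad\forall k,m.$$

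Formulation 2 is optimistic: it lets each Bob have his own split of $\mathbf Q$ into signal and AN.

## III. APPROXIMATION OF THE SECRECY CAPACITY

### A. The Capacity Bounds

Define

$$L=\lceil4\log(16\min\{K,M\})\rceil,\qquad \delta=\frac1{112L},\qquad D_0=\frac{1300}{\delta^4},\qquad R_0=\frac1{9000L^2}.$$

When $D(\mathbf Q)>0$, also let $J(\mathbf Q)=1+\lfloor\log_2(\max_k\rho_k/\min_k\rho_k)\rfloor$.

**Theorem 1:** *Let the channels be arbitrary, and let $\mathbf Q\succeq\mathbf 0$ satisfy $\mathrm{Tr}\,\mathbf Q\le P$.*

*a) $C(P)\le\log(1+D^\star(P))$.*

*b) If $D(\mathbf Q)\ge D_0$, then $C(P)\ge R_0/J(\mathbf Q)$.*

*c) If all Eves are noiseless and $D(\mathbf Q)>0$, then*

$$C(P)\ge\frac{R_0}{J(\mathbf Q)}\min\left\{1,\frac{D(\mathbf Q)}{D_0}\right\}.$$

Part a) is the usual pairwise bound [3], [4], [8]. Parts b) and c) are the contribution. The proof is in Appendix B and rests on the next two subsections.

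To control $J$, let $\Delta=\min_{k,m}\min_c\|\mathbf h_k-c\mathbf g_m\|$. Assume $\Delta>0$, and put $\chi=N_t\max_k\|\mathbf h_k\|^2/\Delta^2$.

**Corollary 1:** *Suppose that all Eves are noiseless and $\Delta>0$. The minimum energy per secret nat satisfies*

$$\frac1{D^\star(1)}\ \le\ \inf_{P>0}\frac P{C(P)}\ \le\ \frac{O(L^6\log2\chi)}{D^\star(1)}.$$

*At every $P>0$, the bound in Theorem 1a) exceeds $C(P)$ by a factor at most $O\big((L^6+L^2\log(1+D^\star(P)))\log2\chi\big)$. The implied constants are absolute.*

*Proof:* The choice $\mathbf Q=(P/N_t)\mathbf I$ gives $D^\star(P)\ge P\Delta^2/N_t$. An optimal $\mathbf Q$ has $D^\star(P)\le\rho_k\le P\|\mathbf h_k\|^2$, so $J(\mathbf Q)\le1+\log_2\chi$. Also, $D^\star(P)=PD^\star(1)$ for noiseless Eves. Now apply parts a) and c), with $\log(1+x)\le x$ and $D_0/R_0=O(L^6)$. ∎

### B. Assigning Labels by Artificial Noise

Fix $\mathbf Q$ with $D(\mathbf Q)\ge D_0$, and consider a nonempty *class* of Bobs with $\rho\le\rho_k<2\rho$. Put $s^2=D_0/(4\rho)$. Since $D_0\le\rho_k$, we have $s^2<1/2$.

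All signals will lie in the range of $\mathbf Q$, so Eves with $\mathbf Q\mathbf g_m=\mathbf 0$ can be discarded. For each remaining user, write $\mathbf Q^{1/2}\mathbf h_k$ or $\mathbf Q^{1/2}\mathbf g_m$ as $r\mathbf u$, with $r>0$ and $\|\mathbf u\|=1$. Call an Eve *weak* if $s^2r^2\le\sigma_m^2$, and *strong* otherwise.

A *selector* consists of two slots, $j=0,1$. It is specified by independent public draws $\mathbf a,\mathbf b\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ and $\psi$ uniform on $[0,1)$. In each use of slot $j$, Alice sends

$$\mathbf x=\frac1{2B}\mathbf Q^{1/2}\left[\mathbf a\left(V+\left(\psi+\frac j2\right)\xi\right)+\mathbf b\,\frac\xi s\right],\qquad B^2=\frac8{s^2\delta^2}.\tag{2}$$

Here $V=G+T$, and the private variables $G\sim\mathcal{CN}(0,B^2)$, $T$ uniform on $[0,1)$, and $\xi$ uniform on $\{0,1\}$ are independent. The input symbol $S\in\{\pm1\}$ is coupled to $V$ by

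$$\Pr(S=\pm1\mid G,T,\xi)=\tfrac12\left(1\pm\cos(2\pi\,\mathrm{Re}\,V)\right).$$

Then $S$ is uniform. To send a given $S$, Alice samples $(G,T,\xi)$ from the conditional law.

For a user with direction $\mathbf u$ and noise variance $\sigma^2$, let $\alpha=\mathbf u^H\mathbf a$ and $\beta=\mathbf u^H\mathbf b$. After scaling, the user observes

$$Y_j=V+\zeta_j\xi+\mathcal{CN}(0,\nu),\qquad \zeta_j=\frac\beta{s\alpha}+\psi+\frac j2,\qquad \nu=\frac{4B^2\sigma^2}{r^2|\alpha|^2}.\tag{3}$$

The symbol is carried by $\mathrm{Re}\,V$ modulo one. The AN bit $\xi$ leaves it intact if $\mathrm{Re}\,\zeta_j$ is an integer, and masks it if $\mathrm{Re}\,\zeta_j$ is halfway between integers. The Gaussian term $G$ keeps even a noiseless Eve from learning much about $\xi$.

Define the user's *label* $\ell\in\{0,1\}$ by $\|\mathrm{Re}\,\zeta_\ell\|_{\mathbb Z}<1/4$. Almost surely exactly one value qualifies. Call the user *regular* if

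$$\delta\le|\alpha|^2\le1/\delta,\qquad |\beta|^2\le|\alpha|^2/\delta,\qquad \|\mathrm{Re}\,\zeta_\ell\|_{\mathbb Z}\le1/4-\delta.\tag{4}$$

**Lemma 2:** *There is an absolute constant $I_0$ for which the following hold.*

*i) Over the draw of $(\mathbf a,\mathbf b,\psi)$, the mean power in either slot is at most $\mathrm{Tr}\,\mathbf Q/2$, and each user is regular with probability at least $1-7\delta$.*

*ii) A Bob in the class and a strong Eve have equal labels with probability at most $3/4$.*

*iii) For a fixed selector, a regular Bob in the class has $I(S;Y_\ell)\ge I_0+\delta/3$.*

*iv) For a fixed selector, a regular Eve has $I(S;Y_{1-\ell})\le I_0+\delta/8$. If she is weak, this bound holds in both slots.*

Appendix A gives the proof. With a wiretap code in each slot, a regular Bob decodes the message indexed by his label. A regular Eve learns essentially nothing about the message that her label does not index.

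### C. Disclosure to an Arbitrary List of Labels

With $L$ selectors, each user has a label string $\boldsymbol\ell\in\{0,1\}^L$. The Bobs' strings form an unstructured list. The next lemma favors that list at a cost independent of its size. It is a variant of the constructions in [12], [13], and we include a proof of the form needed here.

**Lemma 3:** *Let $L\ge2$, let $\Omega$ be the set of all functions $\mathbb F_2^L\to\mathbb F_2$, and let $f\in\Omega$ be nonzero. For every $q\ge1$, there are a uniform secret $U$ of $q|\Omega|/2$ bits and shares $X_{i,j}$, $1\le i\le L$, $j\in\{0,1\}$, each uniform on $q|\Omega|$ bits, such that*

$$I(U;X_{1,\ell_1},\dots,X_{L,\ell_L})=\begin{cases}H(U),&f(\boldsymbol\ell)=1,\\ H(U)/2,&f(\boldsymbol\ell)=0.\end{cases}$$

*Proof:* Take independent arrays $U^{(0)},\dots,U^{(L)}$, indexed by $\varphi\in\Omega$ and with entries in $\mathbb F_2^q$, as follows:

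- $U=U^{(0)}$ is uniform subject to $U_\varphi=U_{\varphi+f}$.
- $U^{(1)},\dots,U^{(L-1)}$ are uniform.
- $U^{(L)}$ is uniform subject to $U^{(L)}_\varphi=0$ whenever $\varphi(\mathbf 0)=1$.

With $\mathbf e_i$ the $i$th unit vector, define

$$(X_{i,j})_\varphi=U^{(i-1)}_\varphi+U^{(i)}_{\varphi(\cdot+j\mathbf e_i)}.$$

Each share involves an unconstrained array and is therefore uniform.

Fix $\boldsymbol\ell$. The entries of the selected shares form disjoint chains $\varphi_0=\varphi$, $\varphi_i=\varphi_{i-1}(\cdot+\ell_i\mathbf e_i)$. The first $L-1$ entries of all chains are jointly uniform and independent of $(U,U^{(L)})$. The sum along the chain starting at $\varphi$ is $U_\varphi+U^{(L)}_{\varphi(\cdot+\boldsymbol\ell)}$. This equals $U_\varphi$ if $\varphi(\boldsymbol\ell)=1$, and is masked by an independent uniform entry otherwise. Hence the shares reveal exactly the entries $U_\varphi$ with $\varphi(\boldsymbol\ell)=1$.

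If $f(\boldsymbol\ell)=1$, these include one member of every pair $\{\varphi,\varphi+f\}$. If $f(\boldsymbol\ell)=0$, they consist of exactly half of the pairs. ∎

## IV. THE GAP TO AN-AIDED BEAMFORMING

We now compare capacity with Formulation 1 on randomly drawn, then fixed, channels.

**Theorem 2:** *Let $N_t\le K=M\le e^{N_t/8}$, let all $\sigma_m\le1$, and draw all channel vectors independently from $\mathcal{CN}(\mathbf 0,\mathbf I)$. There is an absolute constant $c_0$ such that, with probability $1-O(e^{-N_t/20})$, the following hold simultaneously for all $P>0$:*

$$R_{\rm AN}(P)\le\frac{c_0N_t}{\sqrt K}\log(1+2N_tP),\tag{5}$$

$$\frac{\log(1+P)}{c_0\log^6K}\le C(P)\le\log(1+c_0P).\tag{6}$$

*On the same event, $C(P)\ge1/(c_0\log^2K)$ whenever $P\ge c_0\log^4K$. If $K>c_0^2N_t^2$, then no pair $(\mathbf W,\boldsymbol\Sigma)$, at any power, gives every Bob a higher SINR than every Eve.*

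The proof is in Appendix D. For example, if $K=N_t^4$ and $P=N_t$, then $R_{\rm AN}=O(\log N_t/N_t)$, whereas $C=\Omega(1/\log^2N_t)$. If $K=\lfloor e^{N_t/8}\rfloor$ and $P=1$, then $R_{\rm AN}$ is exponentially small in $N_t$, whereas $C=\Omega(N_t^{-6})$.

The obstacle to beamforming is its small number of parameters. An SINR threshold is a quadratic inequality in the channel, and it cannot separate two random populations much larger than $N_t^2$. Better rounding of the SDR cannot remove this obstacle.

## V. EXTENSIONS

The rate of the preceding scheme stops growing once $D(\mathbf Q)\ge D_0$. For high power, we return to Gaussian AN but correlate it over time.

The construction uses the classical linearization of forms by generalized Clifford algebras; see [15], [16]. A user with channel $\mathbf u$ sees an AN block through a square matrix $\mathbf A(\mathbf u)$ with $\mathbf A(\mathbf u)^d=F(\mathbf u)\mathbf I$, where $F$ is any chosen form of degree $d$. Where $F$ vanishes, at least a fraction $1/d$ of the dimensions is free of AN. Elsewhere, every dimension is jammed. Both propositions below are proved in Appendix C.

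### A. High Power

**Proposition 1:** *Let $K=M$ and $\|\mathbf h_k\|^2\ge N_t/2$ for all $k$. Suppose that the $2K$ unit channel directions satisfy $|\mathbf u_i^H\mathbf u_j|^2\le1/2$ for $i\ne j$. With $d=\lceil2\log_2(4K)\rceil$,*

$$C(P)\ge\frac1d\log\frac P2-2\log(3K)-1.$$

Alignment gives a larger limiting slope for almost every real channel [8]. Here the offset is explicit, which is what (6) requires.

### B. Colluding Eves

Two Eves with different labels can open both slots of a selector, so Theorem 1 does not cover collusion. Space-time AN does.

**Proposition 2:** *Let $d\ge2$ and $1\le p<N_t$. Suppose that the tensors $\mathbf h_k^{\otimes(d-1)}$ are linearly independent, and that no $\mathbf h_k$ lies in the span of $p$ or fewer Eve channels. Then Gaussian signaling with space-time Gaussian AN achieves the rate $d^{-p}\log P-O(1)$ as $P\to\infty$, securely against every coalition of at most $p$ Eves. The $O(1)$ term depends on the channels.*

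For generic channels, the independence condition holds whenever $K\le\binom{N_t+d-2}{d-1}$.

## VI. CONCLUSION

With known channels and non-colluding noiseless Eves, the pairwise SDP determines the energy cost of secure multicast within a factor polylogarithmic in the number of users and the channel condition number. On Rayleigh channels with sufficiently many users, AN-aided beamforming loses a polynomial factor. It remains open whether the logarithmic losses can be removed, and whether short codes can achieve comparable scaling.

## APPENDIX

### A. Proof of Lemma 2

*Part i):* Averaging (2) over $\mathbf a$ and $\mathbf b$ removes the cross term. The mean power is at most

$$\frac{\mathrm{Tr}\,\mathbf Q}{4B^2}\left(B^2+\frac{25}4+\frac1{2s^2}\right)\le\frac{\mathrm{Tr}\,\mathbf Q}2.$$

The variables $|\alpha|^2$ and $|\beta|^2$ are independent unit exponentials, and $\|\mathrm{Re}\,\zeta_\ell\|_{\mathbb Z}$ is uniform on $[0,1/4]$. The three conditions in (4) therefore fail with probabilities at most $2\delta$, $\delta$, and $4\delta$.

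*Part ii):* Let primes denote the Eve's quantities, and let $\cos\theta=|\mathbf u^H\mathbf u'|$. Minimizing in (1) and using that the Eve is strong,

$$D_0\le\rho_k\sin^2\theta+\rho_k\cos^2\theta\,\frac{\sigma_m^2}{\sigma_m^2+r'^2}\le2\rho\sin^2\theta+\frac{D_0}2.$$

Thus $\sin^2\theta\ge s^2$.

Let $\eta=\mathrm{Re}(\zeta_0-\zeta_0')$. Given $\mathbf a$, it is a centered Gaussian variable with variance

$$\frac{\|\mathbf u/\bar\alpha-\mathbf u'/\bar\alpha'\|^2}{2s^2}\ge\frac{\sin^2\theta}{2s^2|\alpha|^2}\ge\frac1{2|\alpha|^2}.$$

Using $e^{-x}\le1/x$, we get $\mathbb E\cos2\pi\eta\le\mathbb Ee^{-\pi^2/|\alpha|^2}\le\pi^{-2}$.

Given $\mathbf a$ and $\mathbf b$, the uniform shift $\psi$ makes the labels differ with probability

$$2\|\eta\|_{\mathbb Z}\ge\frac2\pi\sin^2\pi\eta=\frac{1-\cos2\pi\eta}\pi.$$

Its mean is at least $(1-\pi^{-2})/\pi>1/4$.

*Part iii):* Let $\bar Y_j=\mathrm{Re}\,Y_j\bmod1$ and $\tau=\mathrm{Re}\,\zeta_j$. Given $S$, the variable $\mathrm{Re}\,V\bmod1$ has density $1+S\cos2\pi y$. Convolving with the other two terms of (3) shows that $\bar Y_j$ has conditional density

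$$1+Se^{-\pi^2\nu}\cos(\pi\tau)\cos(2\pi y-\pi\tau).$$

Consequently,

$$I(S;\bar Y_j)=\Phi\left(e^{-\pi^2\nu}|\cos\pi\tau|\right),\qquad \Phi(v)=\int_0^1(1+v\cos2\pi y)\log(1+v\cos2\pi y)\,dy.\tag{7}$$

By symmetry,

$$\Phi'(v)=\int_0^1\cos(2\pi y)\,\mathrm{artanh}(v\cos2\pi y)\,dy\ge v/2.$$

Set $I_0=\Phi(1/\sqrt2)$, so that $I_0\ge1/8$.

A regular Bob has $\nu\le4B^2/(\rho\delta)=128/(D_0\delta^3)\le\delta/\pi^2$. Since $\delta<10^{-3}$, the argument of $\Phi$ in slot $\ell$ is at least

$$(1-\delta)\cos(\pi/4-\pi\delta)\ge(1-\delta)(1/\sqrt2+2\delta)\ge1/\sqrt2+\delta.$$

Hence $I(S;Y_\ell)\ge I_0+\delta/(2\sqrt2)\ge I_0+\delta/3$.

*Part iv):* Let $j=1-\ell$. Removing Eve's noise can only increase her information, so take $\nu=0$. Since $\|\tau\|_{\mathbb Z}\ge1/4$, equation (7) gives $I(S;\bar Y_j)\le I_0$.

The law of $S$ given $(Y_j,\xi)$ depends only on $(\bar Y_j,\xi)$. Therefore

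$$I(S;Y_j\mid\bar Y_j)\le I(\xi;Y_j\mid\bar Y_j)\le I(\xi;Y_j)\le I(\xi;G+\zeta_j\xi)\le\frac{|\zeta_j|^2}{4B^2}.$$

The second inequality holds because $\bar Y_j$ is a function of $Y_j$, and the last is the Gaussian capacity bound. By (4), $|\zeta_j|\le1/(s\sqrt\delta)+3/2\le2/(s\sqrt\delta)$. The right side is thus at most $\delta/8$, as required.

A regular weak Eve has $\nu\ge4B^2s^2\delta\ge1$. In either slot, reveal to her $Y'=(G+\text{noise},T,\xi)$, which determines her output. Given $Y'$, the variable $\mathrm{Re}\,V$ is Gaussian with variance $B^2\nu/(2(B^2+\nu))\ge1/4$. It follows that $|\mathbb E[S\mid Y']|\le e^{-\pi^2/2}$. Bounding relative entropy by the chi-square divergence gives

$$I(S;Y')\le\mathbb E\left[\mathbb E[S\mid Y']^2\right]\le e^{-\pi^2}<I_0.\qquad∎$$

### B. Proof of Theorem 1

*Part a):* Let $\mathbf Q$ be the time-averaged input correlation matrix of a code of rate $R$. By Fano's inequality and secrecy,

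$$nR-o(n)\le I(\mu;y_{b,k}^n\mid y_{e,m}^n)\le I(\mathbf x^n;y_{b,k}^n\mid y_{e,m}^n).$$

Write $\mathsf h$ for differential entropy. For any $c$, the last term is at most

$$\sum_t\left[\mathsf h\big(y_{b,k}(t)-\bar c\,y_{e,m}(t)\big)-\log\pi e\right].$$

Choose the minimizer in (1). The Gaussian entropy bound and concavity bound the sum by $n\log(1+D_{k,m}(\mathbf Q))$. Minimizing over $k,m$ proves the claim.

*Part b):* We first serve one class of Bobs, in three steps.

*Step 1: Choosing the selectors.* A *round* consists of $L$ independent selectors. If $K\le M$, let $f$ be the indicator of the set of label strings of the Bobs in the class. Otherwise, let $f$ vanish exactly on the strong Eves' strings. In both cases $f\ne0$, because the class is nonempty and $2^L>\min\{K,M\}$.

Call a user *good* in a round if it is regular in all $L$ selectors and, in addition, $f(\boldsymbol\ell)=1$ for a Bob and $f(\boldsymbol\ell)=0$ for a strong Eve. By Lemma 2, each user fails to be good with probability at most

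$$7\delta L+\min\{K,M\}(3/4)^L\le\frac1{16}+\frac1{16}.$$

There are finitely many users. By the law of large numbers, some finite list of rounds makes each user good in at least $5/6$ of the rounds and has average power at most $\frac34\mathrm{Tr}\,\mathbf Q$. Fix this list as part of the code.

*Step 2: Sending the shares.* In each round, generate an independent secret and its shares by Lemma 3. Send $X_{i,j}$ over $n=\lceil5q|\Omega|\log2/\delta\rceil$ uses of slot $j$ of selector $i$, with independent encoder randomness in different slots. The share rate is at most $\delta/5<\delta/3-\delta/8$, and $H(U)=n\delta/10-O(1)$.

Each share is marginally uniform. By Lemmas 1 and 2, as $q\to\infty$, there are codes for which:

- a Bob who is regular in selector $i$ decodes $X_{i,\ell_i}$;
- an Eve who is regular in selector $i$ obtains $o(n)$ information about $X_{i,1-\ell_i}$ from its slot;
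- a regular weak Eve obtains $o(n)$ information about each share from its slot.

A good Bob therefore obtains $H(U)-o(n)$ information about $U$.

For a good strong Eve, let $X=(X_{i,\ell_i})_i$, and let $Z_i$ be her observation of slot $1-\ell_i$ of selector $i$. Her other observations are independently randomized functions of $X$. Her information about $U$ is thus at most

$$I(U;X)+I(U,X;Z_1,\dots,Z_L)\le\frac{H(U)}2+\sum_iI(X_{i,1-\ell_i};Z_i)=\frac{H(U)}2+o(n).$$

The inequality holds because the $Z_i$ are produced from the shares $X_{i,1-\ell_i}$ by independent channels. It does not require the shares to be independent. The same argument gives $o(n)$ for a good weak Eve. Any other Eve obtains at most $H(U)$.

*Step 3: The outer code.* Fix a large $q$, and regard the whole list of rounds as one use of a memoryless channel whose input is the list of secrets. Averaged over the rounds, every Bob obtains at least $\frac56H(U)-o(n)$. Every Eve obtains at most

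$$\left(\frac56\cdot\frac12+\frac16\right)H(U)+o(n)=\frac7{12}H(U)+o(n).$$

A round takes $2Ln$ channel uses. Lemma 1 now gives secrecy rates approaching

$$\frac{H(U)/4}{2Ln}\longrightarrow\frac\delta{80L}=\frac1{8960L^2}>R_0.$$

The slack left in Step 1 keeps the power below $\mathrm{Tr}\,\mathbf Q$.

Finally, split all Bobs into at most $J(\mathbf Q)$ dyadic classes. Send the same message to each class in turn, with independent encoder randomness. An Eve's observations in these periods are conditionally independent given the message. Her total leakage is therefore at most the sum of the individual leakages, and the rate $R_0/J(\mathbf Q)$ is achievable.

*Part c):* Suppose that $\lambda=D(\mathbf Q)/D_0<1$. For noiseless Eves, $D(\mathbf Q/\lambda)=D_0$ and $J(\mathbf Q/\lambda)=J(\mathbf Q)$. Apply part b) with $\mathbf Q/\lambda$ for a fraction $\lambda$ of the time, and stay silent otherwise. ∎

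### C. Proof of Propositions 1 and 2

*The AN block:* Let $\omega=e^{2\pi\mathrm i/d}$. Take the $d\times d$ unitary shift and clock matrices $\mathbf X,\mathbf Z$, with $\mathbf X\mathbf Z=\omega\mathbf Z\mathbf X$. For $j=1,\dots,r$, put

$$\boldsymbol\Gamma_j=\mathbf Z^{\otimes(j-1)}\otimes\mathbf X\otimes\mathbf I^{\otimes(r-j)}.$$

These unitaries are trace-orthogonal and satisfy $\boldsymbol\Gamma_j^d=\mathbf I$ and $\boldsymbol\Gamma_i\boldsymbol\Gamma_j=\omega\boldsymbol\Gamma_j\boldsymbol\Gamma_i$ for $i<j$. The intermediate Gaussian binomial coefficients of order $d$ vanish at $\omega$. Hence, for any vectors $\mathbf w_j$,

$$\mathbf A(\mathbf u)=\sum_j(\mathbf u^H\mathbf w_j)\boldsymbol\Gamma_j\quad\text{satisfies}\quad\mathbf A(\mathbf u)^d=F(\mathbf u)\mathbf I,\qquad F(\mathbf u)=\sum_j(\mathbf u^H\mathbf w_j)^d.$$

Every form of degree $d$ in $\bar{\mathbf u}$ can be written in this way.

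Alice sends the AN block $\sum_j\mathbf w_j(\boldsymbol\Gamma_j\mathbf z)^T$, with $\mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. Its power per channel use is $\sum_j\|\mathbf w_j\|^2$, and user $\mathbf u$ receives $\mathbf A(\mathbf u)\mathbf z$. If $F(\mathbf u)=0$, then $\mathbf A(\mathbf u)^d=\mathbf 0$. The AN-free subspace $\ker\mathbf A(\mathbf u)^H$ then has at least a fraction $1/d$ of the dimensions.

To this block Alice adds an independent signal with i.i.d. $\mathcal{CN}(0,P_s/N_t)$ entries. We apply Lemma 1 with the signal block as input.

*Proposition 1:* The matrix $[(\mathbf u_i^H\mathbf u_j)^d]$ has unit diagonal, and its off-diagonal absolute row sums are at most $2K2^{-d/2}\le1/2$. So there are coefficients $|c_j|\le2$ for which $F(\mathbf u)=\sum_jc_j(\mathbf u^H\mathbf u_j)^d$ equals $0$ at all Bob directions and $1$ at all Eve directions.

Take $\mathbf w_j=c_j^{1/d}\mathbf u_j$. Then $\sum_j\|\mathbf w_j\|^2\le4K$, and $\|\mathbf A(\mathbf u)\|\le3K$ for unit $\mathbf u$. At an Eve, $\mathbf A^{-1}=\mathbf A^{d-1}$ has norm at most $(3K)^{d-1}$.

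Scale the AN by $\sqrt{P/(8K)}$ and choose $P_s=P(3K)^{-2d}$. The total power is below $P$. At a unit Eve direction, the AN covariance is at least $P_s\mathbf I$, so she obtains at most $\log(1+1/N_t)\le1$ per channel use. Each Bob obtains at least $d^{-1}\log(1+P_s/2)$. Subtracting gives the claim.

*Proposition 2:* Enlarge each coalition's span to a $p$-dimensional subspace that still contains no Bob. This is possible because $p<N_t$.

We first show that the forms of degree $d$ vanishing at all Bobs have no common zero $\mathbf u\ne\mathbf 0$ in such a subspace. Otherwise $\mathbf u^{\otimes d}=\sum_kc_k\mathbf h_k^{\otimes d}$. Contract one factor with a linear functional that vanishes at $\mathbf u$ and at no $\mathbf h_k$. The independence assumption forces all $c_k=0$, a contradiction.

Each generic choice of such a form therefore lowers the dimension of the common zero set in the subspace by one. As there are finitely many coalitions, we can choose $F_1,\dots,F_p$ that vanish at all Bobs and have no common nonzero zero in any coalition subspace.

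Let the corresponding matrices $\mathbf A_1,\dots,\mathbf A_p$ act on separate tensor factors of a space $\mathbb C^n$, so that they commute. Send the sum of the $p$ independent AN blocks. The tensor product of the $p$ kernels gives each Bob at least $n/d^p$ AN-free dimensions.

Fix a basis $\mathbf g_1,\dots,\mathbf g_p$ of a coalition subspace. We claim that the block matrix $[\mathbf A_i(\mathbf g_j)]_{j,i}$ is nonsingular. The argument is the standard one for linear Cohen–Macaulay modules [15], [16].

Make $\mathcal M=\mathbb C[y_1,\dots,y_p]^n$ a graded module over $\mathbb C[T_1,\dots,T_p]$, with $T_i$ acting as $\sum_jy_j\mathbf A_i(\mathbf g_j)$. Then $T_i^d$ acts as the scalar form $F_i(\sum_j\bar y_j\mathbf g_j)$. These $p$ forms have no common nonzero zero, so they are a regular sequence and $\mathbb C[y]$ is finite over the ring they generate. Thus $\mathcal M$ is finitely generated of depth $p$ over $\mathbb C[T]$, and is free by the Auslander–Buchsbaum formula [17].

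The Hilbert series of $\mathcal M$ is $n/(1-z)^p$, so all free generators have degree zero. Its degree-one part is therefore $\sum_iT_i\mathbb C^n$. This says precisely that the block matrix is onto, which proves the claim.

Let the signal and AN powers both be proportional to $P$. Each coalition's information is then bounded independently of $P$, while each Bob obtains $d^{-p}\log P-O(1)$. Apply Lemma 1, treating each coalition as one Eve. ∎

### D. Proof of Theorem 2

*The event:* With probability $1-O(e^{-N_t/20})$, the following four properties hold.

1. All squared channel norms lie in $[N_t/2,2N_t]$. By the Chernoff bound, each fails with probability at most $2e^{-0.19N_t}$.
2. All distinct unit directions have squared inner product at most $1/2$. Each pair fails with probability $2^{-(N_t-1)}$.
3. $\|K^{-1}\sum_k\mathbf h_k\mathbf h_k^H\|=O(1)$. This is the standard Gaussian matrix norm bound for $K\ge N_t$ [18, Ch. 4].
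4. For every Hermitian $\mathbf B$ and real $\gamma$, the fractions of Bobs and of Eves in $\{\mathbf u:\mathbf u^H\mathbf B\mathbf u>\gamma\}$ differ by at most $\varepsilon=O(N_t/\sqrt K)$.

For property 4, these sets are half-spaces in the $N_t^2$ real coordinates of $\mathbf u\mathbf u^H$, so their Vapnik–Chervonenkis dimension is at most $N_t^2+1$. For a class of dimension $v$, the expected uniform deviation of an empirical measure on $K$ samples is $O(\sqrt{v/K})$ [18, Sec. 8.3]. By the bounded-differences inequality, the deviation exceeds its mean by $N_t/\sqrt K$ with probability at most $e^{-2N_t^2}$. Bobs and Eves are sampled from the same law, which gives the property.

*Bounds on beamforming:* Fix $(\mathbf W,\boldsymbol\Sigma)$ and put

$$\Lambda(\mathbf u)=\frac{\mathbf u^H\mathbf W\mathbf u}{\mathbf u^H\boldsymbol\Sigma\mathbf u+1}.$$

Then $\mathrm{SINR}_{b,k}=\Lambda(\mathbf h_k)$ and $\mathrm{SINR}_{e,m}\ge\Lambda(\mathbf g_m)$. The set $\{\Lambda>\gamma\}$ is covered by property 4, with $\mathbf B=\mathbf W-\gamma\boldsymbol\Sigma$. If $\varepsilon<1$, it cannot contain all Bobs and no Eve. This proves the last assertion of the theorem.

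By property 1, $\Lambda\le2N_t\mathrm{Tr}\,\mathbf W$ at every user. Integrating over thresholds gives

$$\frac1K\sum_k\log(1+\Lambda(\mathbf h_k))-\frac1K\sum_m\log(1+\Lambda(\mathbf g_m))\le\varepsilon\int_0^{2N_t\mathrm{Tr}\mathbf W}\frac{d\gamma}{1+\gamma}=\varepsilon\log(1+2N_t\mathrm{Tr}\,\mathbf W).$$

In Formulation 1, replacing the minimum and the maximum by averages can only increase the objective. Jensen's inequality over the time fractions then gives (5).

*Bounds on capacity:* By property 3, $D^\star(P)\le\max_{\mathbf Q}K^{-1}\sum_k\rho_k=O(P)$. Theorem 1a) gives the upper bound in (6).

For the lower bounds, we may make the Eves noiseless. With $\mathbf Q=(P/N_t)\mathbf I$, properties 1 and 2 give $D(\mathbf Q)\ge P/4$ and $J(\mathbf Q)\le3$. Hence

$$C(P)\ge\frac{R_0}3\min\left\{1,\frac P{4D_0}\right\}.\tag{8}$$

This proves the assertion for $P\ge c_0\log^4K$.

Proposition 1 gives $C(P)\ge(\log P)/(2d)$ for $P\ge P_1$, where $d=O(\log K)$ and

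$$\log P_1=2\log2+2d\,(2\log(3K)+1)=O(\log^2K).$$

For $P\le P_1$, the minimum in (8) is at least

$$\frac{\log(1+P)}{\max\{4D_0,\log(1+P_1)\}}=\frac{\log(1+P)}{O(\log^4K)}.$$

Since $R_0=\Theta(\log^{-2}K)$, the two ranges together give the lower bound in (6). ∎
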